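# Cluster Forming Under a Dominant Network Effect: An Exact Characterization for Rolling Horizon Jamming Games with Long Periods and a Well-Supplied Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rolling horizon jamming game of Nugraha, Cetinkaya, Hayakawa, Ishii and Zhu is considered. Its utility combines the agents' disagreement with a network effect, and we determine which clusters form when the network effect dominates. The weights are symmetric, ties are broken so as to save energy, and the defender recharges fast enough to offset the lower price of normal jamming signals. If the game period and the lookahead beyond it are long enough, the cluster partitions arising from small initial disagreement are exactly those that satisfy a static condition on optimal partitions of the constant Potts model. In this regime, clusters first appear at the size of a sparsest cut rather than a minimum cut. On a path of $n$ agents, guaranteed consensus is lost and regained $\Theta(\sqrt n)$ times as the attacker becomes stronger, and on general graphs the criterion is NP-hard to decide. For large disagreement and long horizons of at least twice the period, the threshold is the minimum cut.

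## 1 Introduction

Agents that coordinate over wireless links are exposed to jamming. Consensus has been studied under jamming of limited duration and frequency [4], against an optimizing link-breaking adversary [5], and in games where a defender restores attacked links [2].

Nugraha et al. [1] formulated a rolling horizon game in which both players store energy and care about the sizes of the groups into which the network is split. This is the *network effect*. Let $r$ be the number of edges per step that the attacker's recharge can jam irrecoverably, and let $\lambda$ be the edge connectivity. The general sufficient condition of [1] for preventing consensus is that $r$ covers every edge. Its necessary condition $r\ge\lambda$ and its bound on the number of clusters are stated with the network effect switched off. With the network effect, the necessary condition is only that a minimum cut be affordable with cheap, recoverable signals. The consensus conditions for non-uniform horizons in [3] leave the same gap. It has thus remained open which clusters the network effect produces.

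In this paper, we answer this question for long game periods and a defender satisfying Assumption 1 below. We call a partition of the agents *efficient* if the attacker can keep its blocks apart without losing any long-run network-effect payoff. The contribution is threefold.

(i) For long period and lookahead, and initial disagreement below an explicit level, the cluster partitions that occur in equilibrium are exactly the efficient ones (Theorem 10).

(ii) Nontrivial efficient partitions first appear when $r$ reaches the size of a sparsest cut. On a hypercube this is $n/2$, whereas $\lambda=\log_2 n$. Their existence is not monotone in $r$, contrary to the expectation in [1] that stronger attackers create more clusters, and it is NP-hard to decide (Propositions 12–14).

(iii) For large disagreement and long horizons of at least twice the period, $r\ge\lambda$ prevents consensus (Theorem 8). Between the two thresholds, if the period is also long, the limiting disagreement jumps as the utility weights vary (Corollary 9). A jump of this kind was seen numerically, for short horizons, in [1, Section 8].

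The static objective that appears is the constant Potts model of community detection [6]. Its relation to sparsest cuts is due to Veldt, Gleich and Wirth [7]. From economic model predictive control we borrow the telescoping of value functions [8], rotated costs [10], and the observation that periodic optima call for multi-step implementation [9].

The paper is organized as follows. Sections 2–4 describe the game and prove preliminary lemmas. Section 5 analyzes consensus, and Section 6 characterizes the clusters. Section 7 studies efficient partitions, and Section 8 concludes.

For a partition $Q$ of the agents, $\partial Q$ is the set of edges joining different blocks. For a set $X$ of agents, $\partial X$ is the set of edges leaving $X$. The one-block partition is *trivial*. The *level partition* of a vector groups together the agents with equal entries.

## 2 Attack/Recovery Model for Multiagent Systems

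Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge3$ agents. Its edge weights satisfy $a_{ij}=a_{ji}>0$ and $\sum_j a_{ij}<1$.

### 2.1 Attack-Recovery Sequence

At time $k=0,1,\dots$, the attacker jams a set $S_k$ of edges with strong signals and a disjoint set $N_k$ with normal signals. The defender then recovers $R_k\subseteq N_k$. The *disabled* edges are $D_k=S_k\cup(N_k\setminus R_k)$, and the other edges are *active*. The states follow

$$x[k+1]=W_{D_k}x[k],\qquad W_D:=I-\sum_{\{i,j\}\in\mathcal E\setminus D}a_{ij}v_{ij}v_{ij}^{\mathrm T},$$

where $x[0]=x_0$ and $v_{ij}$ is the difference of the $i$th and $j$th unit vectors. The *disagreement* is

$$z(x):=\sum_{i<j}(x_i-x_j)^2=n\|x\|^2-(\mathbf 1^{\mathrm T}x)^2.$$

If $D\supseteq\partial Q$, then $W_D$ takes convex combinations within each block of $Q$ and preserves the sum over each block.

**Lemma 1.** *There is $\omega>0$ such that, for all $x$ and $D$,*

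$$z(x)-z(W_Dx)\ge\omega\sum_{\{i,j\}\in\mathcal E\setminus D}(x_i-x_j)^2.\tag{1}$$

*Moreover, $x[k]$ has a limit $x_\infty$, and the ends of an edge that is active infinitely often have the same limit.*

**Proof.** As in [12], the left side of (1) equals $n\sum_{i<j}(W_D^2)_{ij}(x_i-x_j)^2$. On an active edge, $(W_D^2)_{ij}\ge a_{ij}(1-\sum_l a_{il})$, which gives (1). Backward products of stochastic matrices converge if the matrices have positive diagonals, symmetric zero patterns, and nonzero entries bounded away from zero [11]. The last claim follows from (1). □

The *cluster partition* is the level partition of $x_\infty$. *Consensus* means that it is trivial.

### 2.2 Energy Constraints

In [1], a strong attack, a normal attack and a recovery cost $\overline\beta^{\mathrm A}$, $\beta^{\mathrm A}$ and $\beta^{\mathrm D}$ per edge, with $\overline\beta^{\mathrm A}>\beta^{\mathrm A}$. The recharge rates are $\rho^{\mathrm A},\rho^{\mathrm D}>0$, and the initial energies are $\kappa^{\mathrm A}\ge\rho^{\mathrm A}$ and $\kappa^{\mathrm D}\ge\rho^{\mathrm D}$. We normalize by setting

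$$r:=\rho^{\mathrm A}/\overline\beta^{\mathrm A},\qquad d:=\rho^{\mathrm D}/\beta^{\mathrm D},\qquad \nu:=\overline\beta^{\mathrm A}/\beta^{\mathrm A}-1 .$$

The attack at time $k$ then costs $w_k:=|S_k|+|N_k|/(1+\nu)$. The constraints are $w_k\le e_k$ and $|R_k|\le f_k$, where

$$e_{k+1}=e_k-w_k+r,\qquad f_{k+1}=f_k-|R_k|+d,$$

with $e_0=\kappa^{\mathrm A}/\overline\beta^{\mathrm A}$ and $f_0=\kappa^{\mathrm D}/\beta^{\mathrm D}$. Note that $e_k\ge r$ and $f_k\ge d$ at all times. We suppose that $r<|\mathcal E|$, since otherwise every edge can be disabled forever.

**Assumption 1.** $\varepsilon:=d-\nu r>0$, that is, $\rho^{\mathrm D}/\beta^{\mathrm D}>\rho^{\mathrm A}/\beta^{\mathrm A}-\rho^{\mathrm A}/\overline\beta^{\mathrm A}$.

This puts no condition on the initial energies, and it does not require that the defender can undo every normal attack.

Define the defender's *margin* $y_k:=f_k-\nu e_k$. Since $|D_k|+|R_k|=|S_k|+|N_k|$, we have

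$$|D_k|\le(1+\nu)w_k-|R_k|,\qquad y_{k+1}\ge y_k+\varepsilon+|D_k|-w_k.\tag{2}$$

## 3 Utility Functions and Efficient Partitions

Let $g(D):=n^2-\sum_X|X|^2$, where $X$ ranges over the components of $(\mathcal V,\mathcal E\setminus D)$. This is the negative of the agent-group index of [1], and $0\le g\le n^2$. With weights $a,b\ge0$, the attacker receives from the defender at time $k$ the payoff

$$u_k:=a\,z(x[k+1])+b\,g(D_k).$$

For a partition $Q$, define

$$F_Q(s):=\max\Big\{\sum_S\pi_S\,g(S):\ \sum_S\pi_S|S|\le s\Big\},$$

where $\pi$ ranges over the probability distributions on edge sets $S\supseteq\partial Q$. We put $F_Q(s)=-\infty$ for $s<|\partial Q|$. On $[|\partial Q|,\infty)$ the function $F_Q$ is concave, nondecreasing and piecewise linear. For the trivial partition we write $F$.

**Definition.** A partition $Q$ is *efficient* if $F_Q(r)=F(r)$.

Efficiency depends only on $\mathcal G$ and $r$. Let $\Delta>0$ be the minimum of $n^2$ and of the numbers $F(r)-F_Q(r)$ over inefficient $Q$.

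Fix a supergradient $p$ of $F$ at $r$. It is positive, because $g(S)<g(\mathcal E)$ for $S\ne\mathcal E$. Define

$$\ell(S):=F(r)+p(|S|-r)-g(S)\ \ge0,$$

and call $S$ *tight* if $\ell(S)=0$. The tight sets maximize $g(S)-p|S|$. They are therefore the sets $\partial P$ for the partitions $P$ that minimize

$$p\,|\partial P|+\sum_{X\in P}|X|^2,$$

which is the objective of the constant Potts model [6].

**Lemma 2.** *A partition $Q$ is efficient if and only if $\partial Q\subseteq S^-\cap S^+$ for some tight sets with $|S^-|\le r\le|S^+|$.*

**Proof.** For every feasible $\pi$,

$$F(r)-\sum\pi_Sg(S)=\sum\pi_S\ell(S)+p\Big(r-\sum\pi_S|S|\Big).$$

This vanishes exactly when $\pi$ is supported on tight sets and has mean size $r$. □

## 4 Rolling Horizon Game Structure

A *position* is a triple $s=(x,e,f)$. Let $V_m(s)$ be the backward induction value of the $m$-step game from $s$, with $V_0=0$. A game with horizon length $h$ starts every $T$ steps, where $1\le T\le h$. At time $k$, the current game thus has $m_k:=h-(k\bmod T)$ steps left. In an *equilibrium play*, both players move optimally for this remaining game, so that

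$$V_{m_k}(s_k)=u_k+V_{m_k-1}(s_{k+1}).\tag{3}$$

We impose the energy-saving tie rule of [1] in the following form.

> The attacker does not choose $(S,N)$ with $N\ne\emptyset$ if $(S,\emptyset)$ is also optimal.

Unlike [1], we make no exception for a player who can afford all edges. All other ties may be broken arbitrarily, and our results hold for every equilibrium play.

With energy $e$ and $m$ steps left, the attacker's *budget* is $B:=e+(m-1)r$. A *plan* is an affordable sequence of $m$ attacks that use only strong signals. Let $J_m(x,e)$ be the largest payoff of a plan. The defender cannot affect a plan, so $V_m\ge J_m$.

If $|S^-|\le r\le|S^+|$, then copies of $S^-$ followed by copies of $S^+$ form a plan whenever their total size is at most $B$. Indeed, the energy left after a move is nonnegative in the first phase, nonincreasing in the second, and nonnegative at the end.

The *greedy defender* always recovers as many edges as it can. It *fails* if some normally attacked edge is left unrecovered.

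**Lemma 3.** *Under Assumption 1, consider $m$ steps against the greedy defender, starting with budget $B$ and margin $y$. If the defender fails, then $B-\sum_t|D_t|\ge y-1$.*

**Proof.** Number the steps from $0$, and let $t$ be the last failure. Then $\sum_{j\le t}|R_j|>f+dt-1$, while $\sum_{j\le t}w_j\le e+rt$. By (2),

$$\sum_{j\le t}(|D_j|-w_j)\le\nu(e+rt)-f-dt+1\le1-y.$$

After step $t$ we have $|D_j|\le w_j$. Finally, $\sum_jw_j\le B$. □

**Lemma 4.** *Suppose that every $m_k$-step play from $s_k$ in which the greedy defender fails has payoff less than $J_{m_k}(x[k],e_k)$. Then in equilibrium $N_k=\emptyset$, and $S_k$ begins an optimal plan.*

**Proof.** Let the attacker play $(S_k,N_k)$ and continue optimally against the greedy defender. The payoff is at least $V_{m_k}\ge J_{m_k}$, so the defender does not fail. The strong attacks of this play therefore form a plan with the same payoff. Hence this plan is optimal, $V_{m_k}=J_{m_k}$, and $(S_k,\emptyset)$ is an optimal move. The tie rule gives $N_k=\emptyset$. □

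The next lemma holds for every defender. Put $\hat r:=\max\{r,(1+\nu)r-d\}$, which equals $r$ under Assumption 1.

**Lemma 5.** *In equilibrium, $\sum_{j<k}|D_j|\le\hat rk+(1+\nu)e_0+h|\mathcal E|$ for all $k$.*

**Proof.** Once $f_j\ge h|\mathcal E|$, the greedy defender cannot fail within a horizon. By Lemma 4 and induction, there are no normal attacks from then on.

Let $k'$ be the smaller of $k$ and the first such time. Then $f_{k'}\le f_0+h|\mathcal E|$, so $\sum_{j<k'}|R_j|\ge dk'-h|\mathcal E|$. By (2),

$$\sum_{j<k}|D_j|\le(e_0+rk)+\nu(e_0+rk')-dk'+h|\mathcal E|,$$

which gives the claim. □

## 5 Consensus Analysis

### 5.1 Necessary Condition for Not Reaching Consensus

We first show that lasting clusters must make up, through their disagreement, for the network-effect payoff that they cost the attacker.

**Theorem 6.** *For all $a,b\ge0$, all $1\le T\le h$ and every defender, the cluster partition $Q$ satisfies $|\partial Q|\le\hat r$ and*

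$$a\,z(x_\infty)\ge b\Big(F(r)-F_Q(\hat r)-\frac{n^2}{T}\Big).$$

*In particular, if Assumption 1 holds and $T\ge2n^2/\Delta$, then $Q$ is efficient or $a\,z(x_\infty)\ge b\Delta/2$.*

**Proof.** By Lemma 2 for the trivial partition, there are tight sets with $|S^-|\le r\le|S^+|$. Write $r=\alpha|S^-|+(1-\alpha)|S^+|$ with $\alpha\in[0,1]$.

In an $h$-step game, the attacker may first play optimally for the $(h-T)$-step game. It may then attack $S^-$ strongly for $\lceil\alpha T\rceil$ steps and $S^+$ for the remaining steps. Hence, for every position $s$,

$$V_h(s)\ge V_{h-T}(s)+b\,(TF(r)-n^2).$$

Combining this with (3) gives

$$\sum_{k=lT}^{(l+1)T-1}u_k\ge V_h(s_{lT})-V_h(s_{(l+1)T})+b\,(TF(r)-n^2).$$

The values $V_h(s_k)$ lie in $[0,h(az(x_0)+bn^2)]$. Summing over $l$, the lower limit of the average payoff is at least $b(F(r)-n^2/T)$.

By Lemma 1, $D_k\supseteq\partial Q$ for all large $k$. By Lemma 5, the empirical distribution of these sets has mean size at most $\hat r+o(1)$. Hence $|\partial Q|\le\hat r$, and the upper limit of the average payoff is at most $az(x_\infty)+bF_Q(\hat r)$. □

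### 5.2 Sufficient Conditions to Prevent Consensus

The converse is more delicate. A finite-horizon plan may release a cut near its end, stored energy may make other partitions attractive, and the defender may start with little energy. The next proof controls these effects over infinitely many games.

**Theorem 7.** *Let Assumption 1 hold, let $a,b>0$, and let $x^*$ have an efficient level partition $Q$. There is $T_1$ with the following property. If $T\ge T_1$ and $h\ge T+T_1$, then for every $x_0$ in some neighborhood of $x^*$ (depending on $h$), we have $\partial Q\subseteq D_k$ for all $k$, and the cluster partition refines $Q$.*

**Proof.** We may suppose that $Q$ is nontrivial and, after dividing the payoff by $b$, that $b=1$. Let $\gamma$ be the least difference between distinct entries of $x^*$. Choose $S^\pm$ as in Lemma 2, with $\bar c:=|S^+|$ as large as possible.

*Step 1: the loss.* For an energy $e\ge r$ and any sequence $D_0,\dots,D_{m-1}$, put

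$$\ell_t:=\ell(D_t)+a\big(z(x^*)-z(W_{D_t}\cdots W_{D_0}x^*)\big)\ge0,$$

$$\mathcal L:=\sum_t\ell_t+p\Big(B-\sum_t|D_t|\Big).$$

The payoff of the sequence from $x^*$ is $m(F(r)+az(x^*))+p(e-r)-\mathcal L$. We call $\mathcal L$ the *loss*, and write $L_m(e)$ for the least loss of a plan.

Let $\theta$ be the minimum of $a\omega\gamma^2$ and the positive values of $\ell$. Put $K:=|\mathcal E|/\theta+1/p$. We use three facts.

(a) If $D_t\not\supseteq\partial Q$, then $\ell_j\ge\theta$ for all $j\ge t$. This is (1), applied at the first such $t$.

(b) $L_m(e)\le p|\mathcal E|+p\max\{0,B-m\bar c\}\le p(|\mathcal E|+e)$. To see this, use as few copies of $S^-$ as the budget allows, followed by copies of $S^+$.

(c) $B\le m\bar c+KL_m(e)$. Indeed, by (a) and the choice of $\bar c$, every step with $|D_t|>\bar c$ has $\ell_t\ge\theta$. So an optimal plan has at most $L_m(e)/\theta$ such steps, and it leaves at most $L_m(e)/p$ unspent.

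We now fix the constants. Put $\Lambda_0:=p(|\mathcal E|+e_0)+2$, and choose an integer $k_1\ge1$ with

$$p(y_0+\varepsilon k_1-1)>\Lambda_0+p|\mathcal E|+2.\tag{4}$$

Put $\bar\Lambda:=\Lambda_0+p(k_1+1)|\mathcal E|$. Take $T_1>k_1+\bar\Lambda/\theta$, and if $\bar c>r$, also $T_1\ge K\bar\Lambda/(\bar c-r)$.

There are finitely many sequences of at most $h$ edge sets. We can therefore choose an open sup-norm ball $\mathcal B$ around $x^*$, of radius less than $\gamma/2$, with two properties:

- the payoff of each such sequence from any $x\in\mathcal B$ differs from its payoff from $x^*$ by less than $1$;
- every strict inequality between two of these payoffs at $x^*$ holds throughout $\mathcal B$.

Thus a plan that is optimal at $x\in\mathcal B$ is also optimal at $x^*$. Moreover, $W_D\mathcal B\subseteq\mathcal B$ if $D\supseteq\partial Q$. Let $x_0\in\mathcal B$.

*Step 2: the first $k_1$ steps.* Consider the $h$-step play that follows the equilibrium for $k_1$ steps, after which the attacker plays optimally against the greedy defender. Its payoff is at least $V_h(s_0)\ge J_h(x_0,e_0)$. Its loss is therefore at most $L_h(e_0)+2\le\Lambda_0$.

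Let $\Gamma:=\sum_{t<k_1}(|D_t|-w_t)$, and let $B'=B-\sum_{t<k_1}w_t$ be the budget at time $k_1$. The bound on the loss reads

$$\sum_{t<h}\ell_t+p\Big(B'-\sum_{t\ge k_1}|D_t|\Big)\le\Lambda_0+p\Gamma.\tag{5}$$

Put $\Lambda:=\Lambda_0+p\Gamma+p|\mathcal E|\le\bar\Lambda$. By (2) and (4), $p(y_{k_1}-1)>\Lambda+2$. Lemma 3 and (5) now show that the greedy defender does not fail. The sets $D_t$ with $t\ge k_1$ thus form a plan, and both terms on the left of (5) are nonnegative. In particular, $\Lambda\ge p|\mathcal E|$.

Since $(h-k_1)\theta>\bar\Lambda$, fact (a) gives $D_t\supseteq\partial Q$ for $t<k_1$. Consequently, the following holds at $k=k_1$:

$$x[k]\in\mathcal B,\qquad L_{m_k}(e_k)\le\Lambda,\qquad p(y_k-1)>\Lambda+2.\tag{6}$$

*Step 3: induction.* Suppose that (6) holds at time $k$. By Lemma 3, every play in which the greedy defender fails has loss greater than $\Lambda+2$. Its payoff from $x[k]$ is then less than $J_{m_k}(x[k],e_k)$.

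By Lemma 4, $N_k=\emptyset$, and $D_k$ begins a plan of loss at most $\Lambda$. As $m_k\theta>\Lambda$, fact (a) gives $D_k\supseteq\partial Q$. It follows that $x[k+1]\in\mathcal B$, $L_{m_k-1}(e_{k+1})\le\Lambda$ and $y_{k+1}\ge y_k$.

This proves (6) at time $k+1$, unless a new game starts then. In that case we know $L_{h-T}(e_{k+1})\le\Lambda$, and we need $L_h(e_{k+1})\le\Lambda$.

- If $\bar c=r$, put $T$ copies of $S^+$ in front of an optimal $(h-T)$-step plan. They leave the energy and $x^*$ unchanged, and add no loss.
- If $\bar c>r$, then by (c) the new budget is at most $(h-T)\bar c+K\Lambda+Tr\le h\bar c$. By (b), $L_h(e_{k+1})\le p|\mathcal E|\le\Lambda$.

Hence $D_k\supseteq\partial Q$ and $x[k]\in\mathcal B$ for all $k$. By the choice of radius, agents in different blocks of $Q$ have different limits. □

When the disagreement dominates the utility, efficiency is not needed.

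**Theorem 8.** *Let Assumption 1 hold and $r\ge\lambda$. There are $C$ and $h_0$, depending only on the weighted graph and the energy parameters, such that consensus is not reached whenever $h\ge\max\{h_0,2T\}$ and $a\,z(x_0)>Cb$.*

**Proof.** Write $Z_k:=az(x[k])$ and $b':=bn^2$. The constants below do not depend on $a$, $b$, $x_0$, $h$ or $T$.

*Step 1: there is $c_0\in(0,1]$ with $V_m(s)\ge c_0\,m\,a\,z(x)$ for all $m$ and $s$.* We may take $0\ne x\perp\mathbf 1$. Let $U$ be the span of the vectors obtained from $x$ by finitely many steps with at most one disabled edge each.

The space $U$ is invariant under $W_{\{ij\}}-W_\emptyset=a_{ij}v_{ij}v_{ij}^{\mathrm T}$. It therefore contains $v_{ij}$ for an edge with $x_i\ne x_j$, then for all adjacent edges, and by connectivity for all edges. So $U=\mathbf 1^\perp$.

Let $\partial X$ be a minimum cut. Some such finite sequence of steps makes $\sum_{i\in X}x_i$ nonzero. Attacking $\partial X$ strongly from then on keeps $z$ at least the square of this sum. These attacks are affordable because $r\ge\lambda\ge1$. Compactness of the unit sphere in $\mathbf 1^\perp$ and monotonicity of $z$ give $c_0$.

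*Step 2: the disagreement decays slowly.* Payoffs are nonnegative, so (3) gives $V_{m_{k+1}}(s_{k+1})\ge V_{m_k}(s_k)-u_k$. Let $\tau:=\lfloor c_0h/4\rfloor$. Since $m_k\ge h/2$,

$$h(Z_{k+\tau}+b')\ge V_{m_{k+\tau}}(s_{k+\tau})\ge\tfrac12c_0hZ_k-\tau(Z_k+b').$$

Thus $Z_{k+\tau}\ge c_0Z_k/8$ whenever $Z_k\ge16b'/c_0$.

Let $q:=\lfloor r\rfloor+1$, and fix an integer $M$ with $M(q-r)\ge q+|\mathcal E|+(1+\nu)e_0$. For $h_0$ and $C$ large enough, we obtain

$$Z_k\ge c_1Z_0\quad(k\le Mh),\qquad c_1:=(c_0/8)^{\lceil8M/c_0\rceil}.\tag{7}$$

*Step 3: the states separate along an affordable cut.* Fix $A\ge2$ with $\omega A^2\ge n^4+1$. Fix $\eta\in(0,1)$ with $A^n\sqrt{\eta/\omega}<n^{-2}$, and require $(1-\eta)^{h_0}<c_1$.

By Lemma 5, at least $h$ times $k<Mh$ have $|D_k|\le r$. By (7), one of them satisfies $z(x[k+1])\ge(1-\eta)z(x[k])$. At this time, by (1), the ends of each active edge differ by at most $\xi:=\sqrt{\eta z(x[k])/\omega}$.

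Sort the entries of $x[k]$. There are $n-1$ consecutive gaps. Hence, for some $\zeta=\xi A^j$ with $0\le j<n$, no gap lies in $(\zeta,A\zeta]$. Split the agents at the gaps larger than $\zeta$, and call the resulting partition $P$.

The largest gap is at least $\sqrt{z(x[k])}/n^2>\zeta$, so $P$ is nontrivial. Also $\partial P\subseteq D_k$, so $|\partial P|\le r$. The blocks of $P$ occupy intervals of length at most $n\zeta$ that are more than $A\zeta$ apart.

*Step 4: the cut is never released.* Suppose that the current state $x$ lies in these intervals, with $m$ steps left. Attacking $\partial P$ strongly preserves the block averages, and this guarantees $V_m\ge ma(z(x)-n^4\zeta^2)$.

If an edge of $\partial P$ were active in the current equilibrium step, then (1) and (3) would give

$$V_m\le m\big(az(x)-a\omega A^2\zeta^2+b'\big).$$

Together, these bounds imply $a\zeta^2\le b'$. But $a\zeta^2\ge\eta c_1Z_0/\omega>b'$ for $C$ large enough. So $\partial P$ stays disabled, and the states remain in their intervals forever. □

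In particular, let $a>0=b$, let Assumption 1 hold, and let $h\ge\max\{h_0,2T\}$. Theorems 6 and 8 then show that a nonconstant initial state leads to consensus exactly when $r<\lambda$. For $b>0$ they give a discontinuous transition.

**Corollary 9.** *Let Assumption 1 hold, let $a,b>0$ and $r\ge\lambda$, and suppose that only the trivial partition is efficient. Let $T\ge2n^2/\Delta$ and $h\ge\max\{h_0,2T\}$. Then consensus is reached if $az(x_0)<b\Delta/2$, and it is not reached if $az(x_0)>Cb$. In all cases, either $z(x_\infty)=0$ or $z(x_\infty)\ge b\Delta/(2a)$.*

Thus, for a fixed nonconstant $x_0$, the limiting disagreement cannot leave zero continuously as $a/b$ increases. We do not claim that the transition point is unique.

### 5.3 Example on the Role of the Game Period

A long horizon cannot replace a long period in Theorem 6. Let $\mathcal G$ be a 7-cycle with one pendant agent. Take $a=0<b$, $T=r=1$, $e_0=h$ and $f_0\ge h|\mathcal E|$, and break ties toward fewer edges. By Lemma 4, only plans matter.

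For $j=0,1,2,3$ disabled edges, the largest values of $g$ are $0,14,32,42$, and $g\le56$ always. Thus $g(S)-14|S|$ is at most $4$ when $|S|=2$ and at most $0$ otherwise. At $r=1$ the tight sets are $\emptyset$ and the two-edge bisections, so only the trivial partition is efficient.

However, the budget is $2h-1$. Every optimal plan therefore consists of $h-1$ bisections and one attack on the pendant edge. The attacker begins with the pendant edge, its energy returns to $h$, and the same decision recurs. The pendant agent is isolated forever, for every $h$. This is the postponement effect of one-step predictive control described in [9].

## 6 Clustering Analysis

We can now state the main result.

**Theorem 10.** *Let Assumption 1 hold. There is $T_0$, depending only on the weighted graph and the energy parameters, such that the following holds for all $a,b>0$, $T\ge T_0$ and $h\ge T+T_0$. As $x_0$ ranges over*

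$$\mathcal X:=\{x:\ a\,z(x)<b\Delta/2\},$$

*the cluster partitions that occur are exactly the efficient partitions. Every efficient partition with no efficient proper refinement occurs on a nonempty open set of initial states.*

*In particular, consensus is reached from all of $\mathcal X$ if and only if the graph $(\mathcal V,\mathcal E\setminus(S^-\cap S^+))$ is connected for all tight sets with $|S^-|\le r\le|S^+|$. The largest number of clusters arising from $\mathcal X$ equals the largest number of components of such a graph.*

**Proof.** Take $T_0\ge2n^2/\Delta$. Since $z$ is nonincreasing, Theorem 6 shows that only efficient partitions occur.

For each efficient $Q$, fix a vector $x^Q$ with level partition $Q$ and $z(x^Q)<\Delta/2$. Put $x^*:=\sqrt{b/a}\,x^Q\in\mathcal X$. The game from $x^*$ is a rescaling of the game from $x^Q$ with $a=b=1$. The constant $T_1$ of Theorem 7 therefore does not depend on $a$ or $b$. Let $T_0$ exceed these finitely many constants.

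From $x_0=x^*$ the state never moves, so $Q$ occurs. From nearby initial states, the cluster partition is efficient and refines $Q$. It equals $Q$ if $Q$ has no efficient proper refinement. The last two statements follow from Lemma 2. □

Suppose that there are only two tight sets and the horizon parameters match their proportions. Then the limit can be computed for every initial state of small disagreement, and the period need not be long.

**Proposition 11.** *Let Assumption 1 hold, with $b>0$, $e_0=r$ and $y_0\ge2$. Suppose that the only tight sets are $S^-$ and $S^+$, with $|S^-|<r<|S^+|$. Write $r=\alpha|S^-|+(1-\alpha)|S^+|$, and suppose that $\alpha h$ and $\alpha T$ are integers. Let $\chi$ be the minimum of $p$ and the positive values of $\ell$.*

*If $a\,h\,z(x_0)<b\chi$, then each agent converges to the average of $x_0$ over its component of $(\mathcal V,\mathcal E\setminus(S^-\cap S^+))$.*

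**Proof.** We show by induction that $y_k\ge2$ and that the budget is a sum of $m_k$ numbers from $\{|S^-|,|S^+|\}$. Initially the budget is $hr$, so this holds.

When it holds, some plan makes the quantity $\sum_t\ell(D_t)+p(B-\sum_t|D_t|)$ zero. Since $B$ is an integer, its nonzero values on plans are at least $\chi$. By Lemma 3, it is also at least $\chi$ whenever the greedy defender fails. The disagreement contributes less than $b\chi$ to any payoff.

Lemma 4 now shows that $N_k=\emptyset$ and that $D_k$ begins a plan of tight sets that spends the whole budget. The hypothesis therefore passes to the next step. It also survives the start of a new game, which adds $T$ steps and budget $Tr$.

Thus $D_k\in\{S^-,S^+\}$ for all $k$. Both sets occur infinitely often, because $r\le e_k\le h|\mathcal E|$. The claim follows from Lemma 1 and the conservation of block sums. □

## 7 Characterization of Efficient Partitions

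We now study how the criterion of Theorem 10 depends on $r$. Note that $\Delta$ and $T_0$ also vary with $r$.

A *sparsest cut* is a set $\partial X$ that maximizes $2|X|(n-|X|)/|\partial X|$ over nonempty proper subsets $X$. Let $\phi$ be this maximum, and let $\sigma$ be the least number of edges in a sparsest cut. The following argument is the one behind [7, Theorem 2].

**Proposition 12.** *If $r<\sigma$, only the trivial partition is efficient. If $r=\sigma$, the two sides of a smallest sparsest cut form an efficient partition.*

**Proof.** Summing over the components $X$ of $(\mathcal V,\mathcal E\setminus S)$,

$$g(S)=\sum_X|X|(n-|X|)\le\frac\phi2\sum_X|\partial X|\le\phi|S|.$$

Equality holds for $\emptyset$ and for sparsest cuts. Hence $F(s)=\phi s$ on $[0,\sigma]$, which proves the second claim.

If equality holds for $S\ne\emptyset$, then each $\partial X$ is a sparsest cut, and so $|S|\ge\sigma$. For $r<\sigma$ we have $p=\phi$, and Lemma 2 forces $S^-=\emptyset$. □

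On the hypercube, the Poincaré inequality gives $|\partial X|\ge2|X|(n-|X|)/n$, with equality for a nonempty proper $X$ only if $X$ is a facet. So $\sigma=n/2$, while $\lambda=\log_2n$.

Above $\sigma$, consensus can return, even on a path.

**Proposition 13.** *Let $\mathcal G$ be a path, and let $k-1<r<k$ for an integer $k$. Only the trivial partition is efficient if and only if the interval*

$$I_k:=\Big[\frac n{k+1},\frac nk\Big]$$

*contains at least two integers. As $k$ runs from $1$ to $n-1$, this condition changes its truth value $\Theta(\sqrt n)$ times.*

**Proof.** Disabling $q-1$ edges leaves $q$ segments, of lengths $n_1,\dots,n_q$. For every integer $s$ we have $\sum_i(n_i-s)(n_i-s-1)\ge0$. Hence the minimum of $\sum_in_i^2$ is

$$M(q)=\max_{s=0,1,\dots}\big[(2s+1)n-s(s+1)q\big].$$

It is attained exactly by the *balanced* partitions, whose lengths are $\lfloor n/q\rfloor$ and $\lceil n/q\rceil$. As a function of real $q$, $M$ is convex with corners at the points $n/s$, $s\ge1$. It follows that $p=M(k)-M(k+1)$, and that balanced partitions into $k$ or $k+1$ segments give tight sets.

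Suppose that $I_k$ contains two integers. Then $M$ has a corner in $[k,k+1)$ and a corner in $(k,k+1]$, so no other number of segments is tight. Also $\lfloor n/k\rfloor>\lceil n/(k+1)\rceil$. If balanced partitions into $k$ and $k+1$ segments shared a cut edge, the second would have more segments on each side of it. It would then have at least $k+2$ segments, which is impossible.

Suppose instead that $I_k$ contains at most one integer. Then $k\ge2$, and the two balanced partitions have a common segment length. Placing that segment first in both gives a shared cut edge. Lemma 2 now yields the criterion.

It remains to count the changes. The length of $I_k$ is $n/(k(k+1))$, so the condition fails for all $k\ge\sqrt n$. There are $\Theta(\sqrt n)$ consecutive indices for which the length lies in $[6/5,5/4]$.

Among these, any five consecutive intervals cover at least six integers, so one of them contains two. Any three consecutive intervals cover at most four integers, of which at most one is counted twice. So one of the three contains fewer than two. □

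**Example.** Take a path of 100 agents. For $r=7.5$, the tight partitions have either four segments of length 12 and four of length 13, or eight of length 11 and one of length 12. The nontrivial efficient partitions are the two that detach 12 agents at one end. For $r=8.5$, the interval $I_9$ contains 10 and 11. So, in the regime of Theorem 10, the weaker attacker can leave clusters of 12 and 88 agents, while the stronger attacker always lets the agents agree.

**Proposition 14.** *It is NP-hard to decide whether only the trivial partition is efficient, even when $r=\lambda=1$.*

**Proof.** Given a connected unweighted graph $H$ on $v$ vertices and a rational $t$, it is NP-hard to decide whether some cut has $|Y|(v-|Y|)/|\partial Y|\ge t$ [13]. These ratios lie in $[1,v^2]$ and have denominators at most $v^2$. We may therefore suppose that $t\in[1,v^2]$, that $t$ equals none of them, and that its denominator $q$ is polynomial in $v$.

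Take a polynomially bounded multiple $M$ of $vq$ with $M>\max\{vq,2v^2+2\}$. Build $\mathcal G$ as follows:

- replace each vertex of $H$ by a clique of size $M$;
- replace each edge by a bipartite graph between the two cliques, with $tM/v\ge2$ edges and maximum degree at most $v$;
- add one pendant agent.

Then $n-1=vM$, and the pendant edge is the only bridge. Hence $\sigma>1$ if and only if

$$\Psi(X):=|\partial X|-\frac{|X|(n-|X|)}{n-1}$$

is negative for some $X\subseteq\mathcal V$.

Suppose that $X$ splits a clique, and move the smaller part, of size $j$, to the other side. This lowers $\Psi$ by at least $j(M/2-v^2-1)>0$. So a minimizer splits no clique, and it corresponds to a vertex set $Y$ of $H$.

If $Y$ is empty or full, then $\Psi=0$. Otherwise $\Psi$ differs by at most $1$ from

$$\frac Mv\big(t|\partial Y|-|Y|(v-|Y|)\big),$$

whose absolute value is at least $M/(vq)>1$. Thus $\sigma>1$ exactly when $H$ has a cut of ratio greater than $t$. Proposition 12 completes the reduction. □

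## 8 Conclusion

We have characterized the clusters that arise from small disagreement in the rolling horizon game of [1], for long periods and lookaheads and a defender satisfying Assumption 1. They are the common coarsenings of pairs of optimal Potts partitions whose costs lie on either side of the attacker's recharge rate. An attacker that values the network effect may alternate between partitions with no common boundary, and the agents then agree even though a cut could have been held forever.

Two cases remain open. For short periods, Section 5.3 shows that postponed plans can sustain further clusters. For defenders that violate Assumption 1, Theorem 6 still applies, but we have no matching converse.

## References

[1] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. A rolling horizon game considering network effect in cluster forming for dynamic resilient multiagent systems. arXiv:2301.03302, 2023.

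[2] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. Dynamic resilient network games with applications to multi-agent consensus. arXiv:2003.13554, 2020.

[3] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. Cluster forming of multiagent systems in rolling horizon games with non-uniform horizons. arXiv:2301.11152, 2023.

[4] D. Senejohnny, P. Tesi, and C. De Persis. A jamming-resilient algorithm for self-triggered network coordination. arXiv:1603.02563, 2016.

[5] A. Khanafer, B. Touri, and T. Başar. Consensus in the presence of an adversary. In *Proc. IFAC NecSys*, 2012.

[6] V. A. Traag, P. Van Dooren, and Y. Nesterov. Narrow scope for resolution-limit-free community detection. *Physical Review E*, 84:016114, 2011.

[7] N. Veldt, D. F. Gleich, and A. Wirth. Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering. arXiv:1712.05825, 2017.

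[8] L. Grüne. Economic receding horizon control without terminal constraints. *Automatica*, 49, 2013.

[9] M. A. Müller and L. Grüne. Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70, 2016.

[10] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57, 2012.

[11] J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A*, 355, 2005.

[12] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54, 2009.

[13] P. Bonsma, H. Broersma, V. Patel, and A. Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. *Journal of Discrete Algorithms*, 14, 2012.
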